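# Sharp Regularity of Value Functions in Linear-Convex Control

Claude

*Autonomous unpublished manuscript*

**Abstract**

Optimal control problems with linear dynamics, a finite convex output cost, a coercive convex control cost, and a convex terminal cost are considered. For every linear system and any prescribed local Hölder exponents of the three cost gradients, including the case where no smoothness is assumed, the paper determines the best local Hölder exponent that can be guaranteed for the gradient of the value function. The exponent is explicit in terms of controllability and the zero structure of the system. Duality gives the corresponding order of local uniform convexity. When the control cost and its conjugate have locally Lipschitz gradients, the optimal feedback is locally Hölder continuous with exponent 1/3 in the interior of the domain of the value function, and 1/3 cannot be raised in general. The best exponent for the gradient is also found on an infinite horizon, for controllable and observable systems whose costs and conjugate costs are positive definite.

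## 1 Introduction

The value function of a linear-convex control problem is convex, and its subdifferential determines the optimal feedback. Rockafellar and Goebel proved, in Theorem 3.3 of Ref. [13], that this function and its conjugate have locally Lipschitz gradients if four functions do: the output cost, the conjugate of the control cost, the terminal cost, and the conjugate of the terminal cost. Their theorem makes no use of the structure of the linear system. It does not apply to a terminal constraint or to a nonsmooth penalty on the output.

Here we determine how much regularity each system passes from the costs to the value function. As in Ref. [13], the output cost is finite and the control cost is coercive, so control and terminal constraints are allowed but state constraints are not. Each cost is assigned an order of smoothness in $[1,2]$. Order 2 stands for a locally Lipschitz gradient, and order 1 for no assumption. Theorem 3.2 gives the resulting order of the value function and shows that it is the best possible for every system and every triple of orders. Optimality refers to the class of all costs with the given orders, since an individual problem can be smoother.

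The theorem of Rockafellar and Goebel is one case of this result and its dual. Corollary 3.7 shows that their assumption on the terminal cost can be dropped if the system is controllable and observable and both running costs and their conjugates have locally Lipschitz gradients. The dynamics can also create smoothness. For a chain of $n$ integrators with a quadratic control cost, an arbitrary finite convex cost on the position, and an arbitrary convex terminal cost, the gradient of the value function is locally Hölder continuous with exponent $1/(2n)$.

Section 2 collects the background. Section 3 contains the finite horizon results, including the one on optimal feedback. Section 4 treats the infinite horizon, where the poles and zeros on the imaginary axis enter the exponent.

## 2 Duality and the structure of the system

The duality theory used below is due to Rockafellar and Wolenski, Ref. [14], and we follow its formulation for regulators in Ref. [13]. The monotonicity of Hamiltonian flows goes back to Ref. [12]. The subspaces in Subsection 2.2 come from geometric control theory; see Refs. [10, 17].

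### 2.1 The primal and the dual problems

For $\tau\le T$ and $\xi\in\mathbb R^n$, let $V(\tau,\xi)$ be the infimum of

$$\int_\tau^T q(y(t))+r(u(t))\,dt+g(x(T)) \tag{1}$$

over integrable controls $u$, where $x(\tau)=\xi$ and

$$\dot x=Ax+Bu,\qquad y=Cx. \tag{2}$$

Let $\mathcal C$ be the class of convex, lower semicontinuous functions on Euclidean spaces that take values in $[0,\infty]$ and vanish at $0$. A star denotes the conjugate of a function or the transpose of a matrix.

**Standing Assumptions.** *The costs $q,r,g$ belong to $\mathcal C$, $q$ is finite, and $r$ is coercive: $r(u)/|u|\to\infty$ as $|u|\to\infty$.*

The dual value function $\widetilde V(\tau,\pi)$ is the infimum of $\int_\tau^T r^*(s)+q^*(z)\,dt+g^*(-p(T))$ over integrable controls $z$, where $p(\tau)=\pi$ and

$$\dot p=-A^*p+C^*z,\qquad s=B^*p. \tag{3}$$

Since $r^*$ is finite and $q^*$ is coercive, the dual problem also satisfies the Standing Assumptions. Any solutions of (2) and (3) satisfy

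$$\frac{d}{dt}\,x\cdot p=y\cdot z+u\cdot s. \tag{4}$$

They form a *Hamiltonian trajectory* if, almost everywhere,

$$z\in\partial q(y),\qquad s\in\partial r(u). \tag{5}$$

A Hamiltonian trajectory on $[\tau,T]$ will be called an *extremal* if $-p(T)\in\partial g(x(T))$. The next result is from Ref. [14]; in this form it is contained in Theorems 2.1–2.4 of Ref. [13].

**Theorem 2.1 (duality and extremals)** *For $\tau\le T$, one has $V(\tau,\cdot)\in\mathcal C$ and $\widetilde V(\tau,\pi)=V(\tau,\cdot)^*(-\pi)$. Moreover, $-\pi\in\partial_\xi V(\tau,\xi)$ if and only if there is an extremal with $(x(\tau),p(\tau))=(\xi,\pi)$.*

### 2.2 Invariants of the linear system

Define subspaces

$$S_0=\{0\},\qquad S_{j+1}=\operatorname{im}B+A(S_j\cap\ker C). \tag{6}$$

They increase to $S=S_n$, the *strongly reachable subspace*. It is contained in the controllable subspace of $(A,B)$ and equals it when $C=0$. The orthogonal complements $N_j=S_j^\perp$ satisfy

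$$N_{j+1}=\{\pi\mid B^*\pi=0,\ A^*\pi\in N_j+\operatorname{im}C^*\}. \tag{7}$$

Let

$$\nu=\min\{j\ge0\mid S_j+\ker C=\mathbb R^n\},$$

with $\nu=\infty$ if there is no such $j$. Thus $\nu=0$ exactly when $C=0$.

These objects have a classical meaning, which the proofs do not need. Suppose $C$ has full row rank. Then $\nu$ is finite exactly when the transfer matrix is right invertible, and in that case $\nu$ is the largest order of its zeros at infinity. For one input and one output it is the relative degree. A right invertible system has $S=\mathbb R^n$ exactly when it has no invariant zeros.

If $(A,B)$ is controllable and $\ell>0$, then $\pi\mapsto\int_0^\ell|B^*e^{-A^*t}\pi|\,dt$ is a norm. Variation of constants then gives a constant $M$ such that all solutions of (3) satisfy

$$|p(t)|\le M\int_t^{t+\ell}\big(|C^*z|+|s|\big). \tag{8}$$

Likewise, if $(A,C)$ is observable, all solutions of (2) satisfy

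$$|x(t)|\le M\int_t^{t+\ell}\big(|y|+|u|\big). \tag{9}$$

## 3 Regularity of the value function

Goebel showed that essential differentiability of $q$ and $g$ is inherited by $V(\tau,\cdot)$, Ref. [5], and treated globally Lipschitz gradients in Ref. [6]. Theorem 3.3 of Ref. [13] is a local version of the latter result. Smooth data are also assumed in the work on Lipschitz feedback in Ref. [3] and on stochastic problems in Refs. [2, 9]. The familiar semiconcavity argument, Ref. [1], compares trajectories driven by the same control and gives the value function the smoothness of the less smooth of $q$ and $g$.

To go further we use the zero structure of the system. Its role is known in cheap linear-quadratic control, Refs. [4, 15], and related short-time scalings describe minimal $L^p$ controls, Ref. [16]. Our interpolation estimates use averaging at an adjustable scale, as in the standard proofs of inequalities of Landau–Kolmogorov and Gagliardo–Nirenberg type.

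From now on $M$ denotes a positive constant that may change from line to line. We write $a'=a/(a-1)$, with $1'=\infty$ and $1/\infty=0$. The $L^a$ norm on the time interval under consideration is $\|\cdot\|_a$.

### 3.1 Convex functions with locally Hölder gradients

A function $f\in\mathcal C$ is *essentially differentiable* if it is differentiable on the nonempty set $\operatorname{int}\operatorname{dom}f$ and $|\nabla f|\to\infty$ at the boundary of that set. By Theorem 26.1 of Ref. [11], this holds exactly when $\partial f$ has at most one value at each point, and then $\partial f$ is empty outside $\operatorname{int}\operatorname{dom}f$.

For $a\in(1,2]$, let $\mathcal C_a$ consist of the essentially differentiable $f\in\mathcal C$ whose gradient is locally Hölder continuous with exponent $a-1$ on $\operatorname{int}\operatorname{dom}f$. Put $\mathcal C_1=\mathcal C$. In the notation of Ref. [13], $\mathcal C^+=\mathcal C_2$, and $f\in\mathcal C^{++}$ means that $f,f^*\in\mathcal C^+$.

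The following lemma is a local form of a standard inequality. For $a=2$ it is in Ref. [8].

**Lemma 3.1 (Hölder gradients and monotonicity)** *Let $f\in\mathcal C$ and $a\in(1,2]$. Then $f\in\mathcal C_a$ if and only if, for each compact $K\subset\operatorname{gph}\partial f$, there is $M$ such that*

$$|p_1-p_2|^{a'}\le M\,(x_1-x_2)\cdot(p_1-p_2)\quad\text{for all }(x_1,p_1),(x_2,p_2)\in K. \tag{10}$$

**Proof.** Inequality (10) implies $|p_1-p_2|\le M|x_1-x_2|^{a-1}$ on $K$. Taking two-point sets $K$ shows that $f$ is essentially differentiable. The graph of $\nabla f$ over a compact subset of $\operatorname{int}\operatorname{dom}f$ is compact, so $f\in\mathcal C_a$.

Conversely, let $f\in\mathcal C_a$. The projection of $K$ is a compact subset of $\operatorname{int}\operatorname{dom}f$. Hence there is $\delta>0$ such that $f(x_1+\zeta)\le f(x_1)+p_1\cdot\zeta+M|\zeta|^a$ for $(x_1,p_1)\in K$ and $|\zeta|\le\delta$. Also,

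$$f(x_1+\zeta)\ge f(x_2)+p_2\cdot(x_1+\zeta-x_2),\qquad f(x_2)\ge f(x_1)+p_1\cdot(x_2-x_1).$$

Together these give $(x_1-x_2)\cdot(p_1-p_2)\ge(p_2-p_1)\cdot\zeta-M|\zeta|^a$. Take $\zeta=\lambda|p_2-p_1|^{a'-2}(p_2-p_1)$, with $\lambda>0$ so small that $|\zeta|\le\delta$ for all pairs in $K$ and $M\lambda^a\le\lambda/2$. This yields (10). $\square$

### 3.2 The best order of smoothness

Given $a,b,c\in[1,2]$, define

$$\sigma=\begin{cases}2&\text{if }\nu=0,\\[2pt] a+\dfrac{b-a}{b\,\nu}&\text{if }1\le\nu<\infty\text{ and }a<b,\\[4pt] a&\text{otherwise,}\end{cases}
\qquad
\rho=\begin{cases}b&\text{if }S=\mathbb R^n,\\ \min\{a,b\}&\text{if }S\ne\mathbb R^n\text{ and }(A,B)\text{ is controllable},\\ 1&\text{otherwise,}\end{cases}$$

and

$$\theta=\min\big\{\sigma,\ \max\{c,\rho\}\big\}. \tag{11}$$

The number $\sigma$ measures how far the control can smooth the output cost. The number $\rho$ is the order that the control can substitute for that of the terminal cost.

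**Theorem 3.2 (value function – sharp local regularity)** *Let $A,B,C$ be arbitrary, $\tau<T$, and $a,b,c\in[1,2]$.*

*(a) If $q\in\mathcal C_a$, $r\in\mathcal C_b$ and $g\in\mathcal C_c$, then $V(\tau,\cdot)\in\mathcal C_\theta$.*

*(b) For the costs $q(y)=|y|^a$, $r(u)=|u|^b+|u|^2$ and $g(x)=|x|^c$, which satisfy these hypotheses, $V(\tau,\cdot)\notin\mathcal C_\kappa$ for every $\kappa\in(\theta,2]$.*

When nothing is assumed about the smoothness of $q$ and $g$, so that $a=c=1$, one has $\theta>1$ exactly when $b>1$ and $S=\mathbb R^n$. For the system $y^{(n)}=u$ one has $\nu=n$ and $S=\mathbb R^n$, so $b=2$ gives $\theta=1+1/(2n)$.

Part (a) is proved in Subsection 3.3 and part (b) in Subsection 3.4. In the proofs we shift time so that $\tau=0<T$.

### 3.3 Estimates along Hamiltonian trajectories

For two extremals, starting at $(\xi_1,\pi_1)$ and $(\xi_2,\pi_2)$, the symbol $\Delta$ denotes differences of corresponding quantities.

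**Lemma 3.3 (differences of extremals)** *Let $q\in\mathcal C_a$, $r\in\mathcal C_b$, $g\in\mathcal C_c$, and let $K\subset\operatorname{gph}(-\partial_\xi V(0,\cdot))$ be compact. The extremals starting in $K$, together with their controls, are uniformly bounded. For any two of them $-\Delta\xi\cdot\Delta\pi\ge0$, and for every $D>0$ with $D\ge-\Delta\xi\cdot\Delta\pi$,*

$$\|\Delta z\|_{a'}\le MD^{1/a'},\qquad\|\Delta s\|_{b'}\le MD^{1/b'},\qquad|\Delta p(T)|\le MD^{1/c'}, \tag{12}$$

*where $M$ does not depend on $D$ or on the two extremals.*

**Proof.** By (4), (5) and the equality case of Fenchel's inequality,

$$\int_0^T q(y)+q^*(z)+r(u)+r^*(s)\,dt+g(x(T))+g^*(-p(T))=-\xi\cdot\pi. \tag{13}$$

All terms on the left are nonnegative, and $r$ and $q^*$ are coercive. Hence $\|u\|_1$ and $\|z\|_1$ are uniformly bounded, and so are $x$ and $p$. Since $q$ and $r^*$ are finite, $z\in\partial q(Cx)$ and $u\in\partial r^*(B^*p)$ are uniformly bounded too. Thus $(y,z)$, $(u,s)$ and $(x(T),-p(T))$ lie in fixed compact subsets of the graphs of $\partial q$, $\partial r$ and $\partial g$.

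Applying (4) to the differences gives

$$-\Delta\xi\cdot\Delta\pi=\int_0^T\Delta y\cdot\Delta z\,dt+\int_0^T\Delta u\cdot\Delta s\,dt-\Delta x(T)\cdot\Delta p(T).$$

The three terms are nonnegative by monotonicity. For an order greater than 1, the corresponding bound in (12) follows from Lemma 3.1. For an order equal to 1, it is the uniform bound just proved. $\square$

It remains to recover $\Delta\pi$ from the three quantities in (12). Fix a smooth $\varphi\ge0$ with compact support in $(0,1)$ and integral 1, and put

$$p_\varepsilon(t)=\int_0^1\varphi(\lambda)\,p(t+\varepsilon\lambda)\,d\lambda.$$

**Lemma 3.4 (interpolation for the dual system)** *Consider solutions of (3) on $[0,T]$ with bounded $z$. The constants below do not depend on the solution or on $\varepsilon$.*

*(a) If $j\ge1$ and $\Pi$ is a matrix with range in $S_j$, then for $0<\varepsilon\le1$ and $0\le t\le T-\varepsilon$,*

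$$|\Pi^*p_\varepsilon(t)|\le M\varepsilon^{-j}\int_t^{t+\varepsilon}|s|.$$

*(b) Let $1\le\nu<\infty$ and $E_\varepsilon=\varepsilon^{1/a}\|z\|_{a'}+\varepsilon^{1/b-\nu}\|s\|_{b'}$. There is $\delta\in(0,\min\{1,T/2\})$ such that, for $0<\varepsilon\le\delta$,*

$$|p(0)|\le M\big(|p(T)|+E_\varepsilon\big),\qquad|p(0)|\le M\big(|p_\delta(0)|+E_\varepsilon\big). \tag{14}$$

**Proof.** (a) Any $\zeta\in S_j$ can be written as $Bu_0+A\zeta_1$ with $\zeta_1\in S_{j-1}\cap\ker C$. Then (3) gives

$$\zeta\cdot p=u_0\cdot s-\frac{d}{dt}(\zeta_1\cdot p).$$

By induction, $\zeta\cdot p$ is a fixed linear combination of the components of $s,\dot s,\dots,s^{(j-1)}$, in the sense of distributions. Test this identity against $\varepsilon^{-1}\varphi((\cdot-t)/\varepsilon)$, whose derivatives of order less than $j$ are bounded by $M\varepsilon^{-j}$. This proves (a). The same argument applies to averages over $[t-\varepsilon,t]$.

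(b) Since $S_\nu+\ker C=\mathbb R^n$, there is a projection $\Pi$ onto $S_\nu$ with kernel in $\ker C$. Write $p=v+w$, with $v=\Pi^*p$ and $w=(I-\Pi)^*p$.

Let $\varepsilon\le\min\{1,T/2\}$. On an interval of length $\varepsilon$, the oscillation of $p$ is at most $M(\varepsilon\|p\|_\infty+\varepsilon^{1/a}\|z\|_{a'})$. Compare $v(t)$ with its forward or backward average, and apply (a) and Hölder's inequality. The result is

$$\|v\|_\infty\le M\big(\varepsilon\|p\|_\infty+E_\varepsilon\big). \tag{15}$$

Since $C(I-\Pi)=0$, the equation for $w$ does not contain $z$:

$$\dot w=-(I-\Pi)^*A^*(v+w).$$

Gronwall's inequality gives $\|w\|_\infty\le M(|w(t_0)|+\|v\|_\infty)$ for every $t_0\in[0,T]$. For small $\varepsilon$, the term $\varepsilon\|p\|_\infty$ coming from (15) can be absorbed, and

$$\|p\|_\infty\le M\big(|p(t_0)|+E_\varepsilon\big). \tag{16}$$

The choice $t_0=T$ gives the first inequality in (14).

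Next, $|\dot w|\le M\|p\|_\infty$. For small $\delta$ and $\varepsilon\le\delta$, (15) and (16) with $t_0=0$ yield

$$|p(0)-p_\delta(0)|\le2\|v\|_\infty+M\delta\|p\|_\infty\le M\big(\delta|p(0)|+E_\varepsilon\big),$$

with $M$ independent of $\delta$. Fixing $\delta$ with $M\delta\le1/2$ gives the second inequality. $\square$

We record the choice of $\varepsilon$. Let $a<b$ and $1\le\nu<\infty$, and put $d=1/a-1/b$, so that $\sigma=a(d+\nu)/\nu$. Suppose that $\|z\|_{a'}\le MD^{1/a'}$ and $\|s\|_{b'}\le MD^{1/b'}$, where $0<D\le D_0$. Then

$$E_\varepsilon\le MD\Big[(\varepsilon/D)^{1/a}+\varepsilon^{-\nu}(\varepsilon/D)^{1/b}\Big].$$

For $\varepsilon=\delta(D/D_0)^{d/(d+\nu)}$, both terms in brackets are constant multiples of $D^{-1/\sigma}$. Hence

$$E_\varepsilon\le MD^{1/\sigma'}. \tag{17}$$

**Proof of Theorem 3.2 (a).** Let $K$ and $D$ be as in Lemma 3.3. We take $D\le D_0$, where $D_0$ is a fixed number exceeding all values of $-\Delta\xi\cdot\Delta\pi$ on $K$. Say that *order $\kappa$ holds* if

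$$|\Delta\pi|\le MD^{1/\kappa'} \tag{18}$$

for all such $D$ and all pairs in $K$. Order 1 always holds. By Theorem 2.1 and Lemma 3.1, it suffices to prove order $\theta$, since one can then let $D$ decrease to $-\Delta\xi\cdot\Delta\pi$. Because

$$\theta=\max\big\{\min\{\sigma,c\},\ \min\{\sigma,\rho\}\big\},$$

we prove the two orders on the right.

The differences solve (3), so variation of constants gives

$$|\Delta\pi|\le M\big(\|C^*\Delta z\|_1+|\Delta p(T)|\big).$$

If $\nu=0$, then $C=0$, and (12) gives order $c$. If in addition $(A,B)$ is controllable, (8) gives order $b$. This settles the case $\nu=0$.

Let $\nu\ge1$. The same two inequalities give order $\min\{a,c\}$ and, under controllability, order $\min\{a,b\}$. This completes the proof when $\sigma=a$.

In the remaining case $a<b$, $\nu<\infty$, and $a<\sigma<b$. The first inequality in (14), with (12) and (17), gives order $\min\{\sigma,c\}$. If $S\ne\mathbb R^n$, order $\rho$ has already been obtained. If $S=\mathbb R^n$, Lemma 3.4 (a) with $\Pi=I$ and $j=n$ gives

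$$|(\Delta p)_\delta(0)|\le M\|\Delta s\|_{b'}\le MD^{1/b'}.$$

The second inequality in (14), with (17), then gives order $\sigma$. $\square$

### 3.4 Optimality of the order

The obstruction described by $\sigma$ is local in time and does not involve the terminal cost.

**Lemma 3.5 (short-time obstruction)** *Let $C\ne0$ and $\kappa\ge1$. Suppose that every sufficiently small $\xi\neq0$ is the initial point of a solution of (2) on $[0,T]$ with $\|y\|_a^a+\|u\|_b^b\le M|\xi|^\kappa$. Then $\kappa\le\sigma$.*

**Proof.** Fix an integer $j$ with $1\le j\le\nu$. As $S_{j-1}+\ker C\ne\mathbb R^n$, there is a unit vector $\pi_0\in N_{j-1}\cap\operatorname{im}C^*$. By (7), we can choose $\pi_i\in N_{j-1-i}$ successively, for $i\le j-1$, so that

$$B^*\pi_i=0,\qquad A^*\pi_i-\pi_{i+1}\in\operatorname{im}C^*\qquad(0\le i\le j-2).$$

The functions $\eta_i=\pi_i\cdot x$ then satisfy

$$|\eta_0|\le M|y|,\qquad|\dot\eta_i-\eta_{i+1}|\le M|y|\ \ (i\le j-2),\qquad|\dot\eta_{j-1}|\le M(|x|+|u|).$$

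Let $\psi_1$ be smooth, equal to $t^{j-1}/(j-1)!$ near $0$, and zero for $t\ge1$. For $0<\varepsilon\le\min\{1,T\}$, put $\psi(t)=\varepsilon^{j-1}\psi_1(t/\varepsilon)$ and

$$G=\sum_{i=0}^{j-1}(-1)^i\psi^{(j-1-i)}\eta_i.$$

Then $G(0)=\eta_0(0)$, $G(\varepsilon)=0$, and

$$\dot G=\psi^{(j)}\eta_0+\sum_{i=0}^{j-2}(-1)^i\psi^{(j-1-i)}(\dot\eta_i-\eta_{i+1})+(-1)^{j-1}\psi\,\dot\eta_{j-1}.$$

Consequently $|\dot G|\le M\big(\varepsilon^{-1}|y|+\varepsilon^{j-1}(|x|+|u|)\big)$.

Take $\xi=h\pi_0$ with small $h>0$, and put $J=h^\kappa$. On $[0,\varepsilon]$ one has $|x|\le M(h+\varepsilon^{1/b'}\|u\|_b)$. Integrating the bound on $\dot G$ gives

$$h\le M\big(\varepsilon^{-1/a}\|y\|_a+\varepsilon^{j-1/b}\|u\|_b+\varepsilon^jh\big).$$

For $\varepsilon$ below a threshold independent of $h$, it follows that

$$h\le M\Big[(J/\varepsilon)^{1/a}+\varepsilon^j(J/\varepsilon)^{1/b}\Big].$$

If $b\le a$, fix $\varepsilon$ and let $h\to0$ to obtain $\kappa\le a$. If $a<b$, put $d=1/a-1/b$ and $\varepsilon=J^{d/(d+j)}$. Both terms in brackets equal $J^{j/(a(d+j))}$, and so $\kappa\le a(1+d/j)$. Take $j=\nu$ if $\nu$ is finite, and let $j\to\infty$ otherwise. $\square$

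**Proof of Theorem 3.2 (b).** Suppose that $V(0,\cdot)\in\mathcal C_\kappa$ for some $\kappa\in(1,2]$. This function attains its minimum value $0$ at the origin, so $V(0,\xi)\le M|\xi|^\kappa$ for small $\xi$. Each small $\xi\ne0$ therefore starts a solution of (2) with

$$\|y\|_a^a+\|u\|_b^b+|x(T)|^c\le M|\xi|^\kappa.$$

By Lemma 3.5, $\kappa\le\sigma$; for $C=0$ this is trivial.

For any solution of (3) with $p(0)=\pi\ne0$, (4) gives

$$\xi\cdot\pi=x(T)\cdot p(T)-\int_0^T y\cdot z+u\cdot s\,dt.$$

We take $\xi=h\pi$, let $h\downarrow0$, and use three choices of the dual solution.

- The choice $z=0$ gives $h\le M(|x(T)|+\|u\|_b)$. Hence $\kappa\le\max\{b,c\}$ for every system.
- If $S\ne\mathbb R^n$, then $N=S^\perp$ is nonzero. By (7), $B^*N=\{0\}$, and there is a matrix $\Gamma$ with $(-A^*+C^*\Gamma)N\subset N$. For $\pi\in N$ and $z=\Gamma p$ one has $s=0$. Hence $h\le M(|x(T)|+\|y\|_a)$ and $\kappa\le\max\{a,c\}$.
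- If $(A,B)$ is not controllable, some $\pi\ne0$ gives $s=0$ with $z=0$. Hence $\kappa\le c$.

In every case $\kappa\le\max\{c,\rho\}$, and thus $\kappa\le\theta$. $\square$

### 3.5 Uniform convexity and locally Lipschitz gradients

Let $\tilde\theta$ be the number (11) computed for the system $(-A^*,C^*,B^*)$ in place of $(A,B,C)$.

**Corollary 3.6 (value function – sharp local convexity)** *Let $\tau<T$ and $a,b,c\in[1,2]$. If $r^*\in\mathcal C_a$, $q^*\in\mathcal C_b$ and $g^*\in\mathcal C_c$, then $V(\tau,\cdot)^*\in\mathcal C_{\tilde\theta}$. When $\tilde\theta>1$, this means that on each compact subset of $\operatorname{gph}\partial_\xi V(\tau,\cdot)$,*

$$|\xi_1-\xi_2|^{\tilde\theta'}\le M(\xi_1-\xi_2)\cdot(p_1-p_2).$$

*For no system can $\tilde\theta$ be replaced by a larger number in $(1,2]$.*

**Proof.** Apply Theorem 3.2 to the dual problem, and use Theorem 2.1 and Lemma 3.1. Every problem satisfying the Standing Assumptions is the dual of such a problem, so part (b) transfers as well. $\square$

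**Corollary 3.7 (value function – locally Lipschitz gradients)** *Let $\tau<T$.*

*(a) If $q\in\mathcal C^+$, then $V(\tau,\cdot)\in\mathcal C^+$ provided that either $g\in\mathcal C^+$, or $r\in\mathcal C^+$ and $(A,B)$ is controllable.*

*(b) If $r^*\in\mathcal C^+$, then $V(\tau,\cdot)^*\in\mathcal C^+$ provided that either $g^*\in\mathcal C^+$, or $q^*\in\mathcal C^+$ and $(A,C)$ is observable.*

*If $C\ne0$, the conditions in (a) are the only ones, expressed by the classes $\mathcal C_a,\mathcal C_b,\mathcal C_c$, that guarantee its conclusion. The same holds for (b) if $B\ne0$.*

**Proof.** One has $\sigma=2$ exactly when $C=0$ or $a=2$. In that case $\rho=2$ exactly when $b=2$ and $(A,B)$ is controllable. Now apply Theorem 3.2 and Corollary 3.6. $\square$

The first alternatives in (a) and (b) together give Theorem 3.3 of Ref. [13]. The second alternatives give $V(\tau,\cdot)\in\mathcal C^{++}$ for every $g\in\mathcal C$, including indicators of terminal constraint sets.

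### 3.6 Hölder continuous optimal feedback

The optimal feedback mapping of Refs. [5, 13] is

$$\Phi(\tau,\xi)=\partial r^*\big(-B^*\partial_\xi V(\tau,\xi)\big).$$

It can be Hölder continuous even when the value function is not differentiable.

**Theorem 3.8 (optimal feedback – Hölder continuity)** *Let $\tau<T$, $r\in\mathcal C^{++}$, $q\in\mathcal C_a$ and $g\in\mathcal C_c$, and compute $\theta$ with $b=2$. Then $\Phi(\tau,\cdot)$ is single-valued wherever it is nonempty. On $\operatorname{int}\operatorname{dom}V(\tau,\cdot)$ it is locally Hölder continuous with exponent $\max\{\theta-1,\theta/3\}$.*

*In particular, the exponent $1/3$ is valid for all $A,B,C,q,g$. No larger exponent is valid in this generality, even for $r(u)=u^2/2$.*

**Proof.** Take two extremals starting in a compact subset of the graph. By Lemma 3.3, $\Delta s$ is bounded and Lipschitz continuous in time, with uniform constants. Hence $|\Delta s(t)|\ge|\Delta s(0)|/2$ on a subinterval of $[0,T]$ of length $|\Delta s(0)|/M$. Theorem 3.2 and Lemma 3.1 give $|\Delta\pi|\le M|\Delta\xi|^{\theta-1}$, which for $\theta=1$ is just boundedness. Using (12),

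$$|B^*\Delta\pi|^3=|\Delta s(0)|^3\le M\|\Delta s\|_2^2\le M|\Delta\xi||\Delta\pi|\le M|\Delta\xi|^\theta.$$

The mapping $\nabla r^*$ is locally Lipschitz continuous on the whole space, and the graph of a subdifferential over a compact subset of the interior of the domain is compact. Single-valuedness and Hölder continuity follow.

For the last claim, let $\tau=0$, $T=1$, $C=I$, $r(u)=u^2/2$, and

$$\dot x_1=u,\quad\dot x_2=x_1,\quad\dot x_3=x_4,\quad\dot x_4=0,\qquad q(x)=\max\{0,|x_1|+x_3\},\quad g(x)=|x_2|.$$

Here $V$ is finite, $u=p_1$, and the dual system reads

$$\dot p_1=z_1-p_2,\quad\dot p_2=z_2,\quad\dot p_3=z_3,\quad\dot p_4=z_4-p_3.$$

For small $\lambda>0$, put $t_1=(1+\sqrt2)\lambda$, $t_2=t_1+\lambda$ and $\varepsilon=t_1+\lambda^2/4$. We construct two extremals with $x_4=1$ and $x_3=t-\varepsilon$. In both, $z_2=z_4=0$, $z_3$ is the characteristic function of the set of times where $|x_1|+x_3>0$, and $p_3,p_4$ are obtained by integrating backward from $0$.

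The first extremal has $x_1=x_2=p_1=p_2=z_1=0$. It shows that $\Phi(0,(0,0,-\varepsilon,1))=0$.

For the second, let $p_2=1/2$, $p_1=\dot x_1$, and

$$x_1(t)=\begin{cases}\lambda t/\sqrt2-t^2/4&\text{on }[0,t_1],\\(t_2-t)^2/4&\text{on }[t_1,t_2],\\0&\text{on }[t_2,1].\end{cases}$$

Let $z_1$ equal $0$, $1$ and $1/2$ on these three intervals, respectively. The function $x_1$ is nonnegative and continuously differentiable, and $\ddot x_1=z_1-1/2$. The sum $x_1+x_3$ is increasing and vanishes at $t_1$, so $z\in\partial q(x)$.

Take $x_2(0)=-h$, where $h=\int_0^1x_1\,dt$ is a positive constant times $\lambda^3$. Then $x_2(1)=0$, and the terminal condition holds. Thus $\Phi(0,(0,-h,-\varepsilon,1))=\lambda/\sqrt2$.

Both initial points tend to $(0,0,0,1)$ as $\lambda\to0$. Their distance is of order $\lambda^3$, while the values of the feedback differ by $\lambda/\sqrt2$. $\square$

## 4 Infinite horizon problems

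Let $W(\xi)$ be the infimum of $\int_0^\infty q(y)+r(u)\,dt$ over locally integrable controls, subject to (2) and $x(0)=\xi$. Define $\widetilde W$ from the dual data in the same way.

Proposition 4.3 of Ref. [13] derives global regularity of $W$ from the assumption that $W$ is already regular near the origin. Weng, Chitour and Mason work from the data instead. For a chain of integrators with $C=I$ and a power control cost, Proposition 4.5 of Ref. [18] gives, in our notation, the order $\min\{a,b\}$. We find the best order for every system satisfying the following conditions, which are those of Ref. [13].

**Additional Assumptions.** *Each of $q,r,q^*,r^*$ vanishes only at the origin, $(A,B)$ is controllable, and $(A,C)$ is observable.*

Under these assumptions, $W\in\mathcal C$ and $\widetilde W(\pi)=W^*(-\pi)$. Moreover, $-\pi\in\partial W(\xi)$ if and only if some Hamiltonian trajectory on $[0,\infty)$ starts at $(\xi,\pi)$ and tends to $(0,0)$. These facts are Corollary 3.5 and Proposition 3.7 of Ref. [7], as recorded in Section 4 of Ref. [13].

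For a linear map $F$, put $\mu(F)=\infty$ if $F$ has an eigenvalue with positive real part. Otherwise, let $\mu(F)$ be the size of its largest Jordan block with eigenvalue on the imaginary axis, or $0$ if there is none. With $\alpha=\min\{a,b\}$, $\beta=\max\{a,b\}$ and $d=1/\alpha-1/\beta$, define $\gamma_0=\beta$, $\gamma_\infty=\alpha$, and

$$\gamma_\mu=\frac{\mu-d}{\mu/\alpha-d}=\alpha+\frac{(\alpha-1)(\beta-\alpha)}{\alpha+(\mu-1)\beta}\qquad(1\le\mu<\infty).$$

If $\nu<\infty$, choose a complement $X\subset\ker C$ of $S$. Let $\Pi$ be the projection onto $S$ along $X$, and let $Z=(I-\Pi)A|_X$. Up to similarity, $Z$ is the map on $\mathbb R^n/S$ sending $x+S$ to $Ax+S$ for $x\in\ker C$, so it does not depend on $X$. Its eigenvalues are the invariant zeros of the system. Set

$$\theta_\infty=\begin{cases}\gamma_{\mu(A)}&\text{if }a\ge b,\\ \min\{\sigma,\gamma_{\mu(Z)}\}&\text{if }a<b\text{ and }\nu<\infty,\\ a&\text{if }a<b\text{ and }\nu=\infty.\end{cases}$$

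**Theorem 4.1 (infinite horizon – sharp local regularity)** *Let the Additional Assumptions hold and let $a,b\in[1,2]$.*

*(a) If $q\in\mathcal C_a$ and $r\in\mathcal C_b$, then $W\in\mathcal C_{\theta_\infty}$.*

*(b) For each $\kappa\in(\theta_\infty,2]$ there are costs $q\in\mathcal C_a$ and $r\in\mathcal C_b$, satisfying the Standing and Additional Assumptions, for which $W\notin\mathcal C_\kappa$.*

The proof requires long-time counterparts of Lemmas 3.4 and 3.5.

**Lemma 4.2 (long-time estimates)** *Let $F$ be a linear map on a Euclidean space and $\mu=\mu(F)$.*

*(a) Let $\mu<\infty$ and $0<D\le D_0$. If $w$ is a bounded solution of $\dot w=-F^*w+v$ on $[0,\infty)$, with $\|w\|_{\alpha'}\le MD^{1/\alpha'}$ and $\|v\|_{\beta'}\le MD^{1/\beta'}$, then $|w(0)|\le MD^{1/\gamma_\mu'}$, with a constant independent of $w$, $v$ and $D$.*

*(b) Let $1\le\mu\le\infty$ and $\kappa\ge1$. Suppose that every sufficiently small $\xi\ne0$ is the initial point of a bounded solution of $\dot\eta=F\eta+v$ on $[0,\infty)$ with $\|v\|_\alpha^\alpha+\|\eta\|_\beta^\beta\le M|\xi|^\kappa$. Then $\kappa\le\gamma_\mu$.*

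**Proof.** (a) Complexify, and treat each generalized eigenspace of $-F^*$ separately. If the eigenvalue has positive real part, boundedness gives $w(0)=-\int_0^\infty e^{F^*t}v\,dt$. This is at most $MD^{1/\beta'}$ in norm, which suffices because $\gamma_\mu\le\beta$.

If the eigenvalue is $i\omega$, multiply $w$ and $v$ by $e^{-i\omega t}$. The equation becomes $\dot w=Nw+v$ with $N^\mu=0$. Choose a polynomial $\chi$ with $\int_0^1\chi=1$ and $\int_0^1t^j\chi(t)\,dt=0$ for $1\le j<\mu$. For $L\ge1$, multiply

$$w(t)=e^{Nt}w(0)+\int_0^te^{N(t-\lambda)}v(\lambda)\,d\lambda$$

by $L^{-1}\chi(t/L)$ and integrate over $[0,L]$. The first term on the right contributes exactly $w(0)$. Hence

$$|w(0)|\le M\Big(L^{-1}\int_0^L|w|+L^{\mu-1}\int_0^L|v|\Big)\le M\Big[(D/L)^{1/\alpha'}+L^\mu(D/L)^{1/\beta'}\Big].$$

For $L=(D_0/D)^{d/(\mu-d)}$, both terms are constant multiples of $D^{\mu/((\mu-d)\alpha')}=D^{1/\gamma_\mu'}$.

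(b) If $\mu=\infty$, take a nonzero complex linear functional $l$ with $lF=\lambda l$ and $\operatorname{Re}\lambda>0$. Boundedness gives $l\xi=-\int_0^\infty e^{-\lambda t}\,lv\,dt$. Thus $|l\xi|\le M|\xi|^{\kappa/\alpha}$, and $\kappa\le\alpha$.

If $\mu<\infty$, there are a real $\omega$ and functionals $l_1,\dots,l_\mu$ with $l_\mu\ne0$ and $l_jF=i\omega l_j+l_{j+1}$, where $l_{\mu+1}=0$. The functions $\eta_j=e^{-i\omega t}l_j\eta$ satisfy $|\dot\eta_j-\eta_{j+1}|\le M|v|$. Let $\chi_1$ be smooth, equal to 1 near $0$, and zero for $t\ge1$. For $L\ge1$, put $\chi(t)=\chi_1(t/L)$ and

$$G=\sum_{j=0}^{\mu-1}(-1)^j\chi^{(j)}\eta_{\mu-j}.$$

Then $G(0)=l_\mu\xi$ and $G(L)=0$. The derivative telescopes, leaving $|\dot G|\le M(|v|+L^{-\mu}|\eta|)$. Take $\xi=he$, where $e$ is a real unit vector with $l_\mu e\ne0$, and put $J=h^\kappa$. Integration gives

$$h\le M\Big[L(J/L)^{1/\alpha}+L^{1-\mu}(J/L)^{1/\beta}\Big].$$

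For $L=J^{-d/(\mu-d)}$, both terms equal $J^{1/\gamma_\mu}$. Letting $h\to0$ gives $\kappa\le\gamma_\mu$. $\square$

**Proof of Theorem 4.1.** (a) Consider the Hamiltonian trajectories that start in a compact subset of $\operatorname{gph}(-\partial W)$ and tend to $(0,0)$. They satisfy (13) on $[0,\infty)$, without the terminal terms.

A function $f\in\mathcal C$ that vanishes only at $0$ satisfies $|v|\le M(1+f(v))$. Hence the integrals of $|y|,|z|,|u|,|s|$ over unit intervals are uniformly bounded. By (8) and (9), $x$ and $p$ are uniformly bounded, and then so are $z$ and $u$. The proof of Lemma 3.3 now gives the first two bounds in (12) on $[0,\infty)$. As before, we take $0<D\le D_0$ and must prove (18) with $\kappa=\theta_\infty$.

By (8) and Young's convolution inequality,

$$|\Delta\pi|+\|\Delta p\|_{\alpha'}\le M\big(\|\Delta z\|_{a'}+\|\Delta s\|_{b'}\big)\le MD^{1/\alpha'}. \tag{19}$$

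This settles all cases in which $\theta_\infty=\alpha$. If $a\ge b$ and $\mu(A)<\infty$, apply Lemma 4.2 (a) with $F=A$, $w=\Delta p$ and $v=C^*\Delta z$.

There remains the case $a<b$, $\nu<\infty$, $\mu(Z)<\infty$. Observability ensures that $\nu\ge1$. Take $\delta$ from Lemma 3.4 (b) on $[0,1]$, and write $P=(\Delta p)_\delta$. Lemma 3.4 (a) with $j=n$, applied on each interval $[t,t+1]$, gives

$$|\Pi^*P(0)|+\|\Pi^*P\|_{b'}\le M\|\Delta s\|_{b'}\le MD^{1/b'}. \tag{20}$$

Let $w$ be the orthogonal projection of $P$ onto $X$. For $\zeta\in X\subset\ker C$,

$$\frac{d}{dt}\,\zeta\cdot P=-A\zeta\cdot P=-Z\zeta\cdot w-A\zeta\cdot\Pi^*P.$$

Thus $\dot w=-Z^*w+v$ with $|v|\le M|\Pi^*P|$. By (19) and (20), Lemma 4.2 (a) applies and gives $|w(0)|\le MD^{1/\gamma_{\mu(Z)}'}$.

Since $\mathbb R^n=X\oplus S$, one has $|P(0)|\le M(|w(0)|+|\Pi^*P(0)|)$. The second inequality in (14), with (17) and (20), now gives order $\min\{\sigma,\gamma_{\mu(Z)},b\}=\theta_\infty$.

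(b) The number $\theta_\infty$ is continuous in $(a,b)$. This is clear for $a\ne b$, and it holds on the diagonal because $\alpha\le\theta_\infty\le\beta$. The classes $\mathcal C_a$ decrease as $a$ increases. After slightly raising any order equal to 1, we may therefore assume that $a,b>1$.

Take $q(y)=|y|^a$ and $r(u)=|u|^b$, and suppose that $W\in\mathcal C_\kappa$. Each small $\xi\ne0$ then starts a solution of (2) on $[0,\infty)$ with $\|y\|_a^a+\|u\|_b^b\le M|\xi|^\kappa$. By (9) and Young's inequality,

$$\|x\|_\infty+\|x\|_\beta\le M|\xi|^{\kappa/\beta}.$$

In particular $\kappa\le\beta=\gamma_0$.

If $a\ge b$ and $\mu(A)\ge1$, apply Lemma 4.2 (b) with $F=A$, $\eta=x$ and $v=Bu$. If $a<b$, Lemma 3.5 gives $\kappa\le\sigma$, which suffices when $\nu=\infty$ or $\mu(Z)=0$.

Otherwise take $\xi\in X$ and $\eta=(I-\Pi)x$. Since $\operatorname{im}B\subset S$,

$$\dot\eta=Z\eta+v,\qquad v=(I-\Pi)A\Pi x.$$

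If $x\in\ker C$, then $\Pi x\in S\cap\ker C$, and so $A\Pi x\in S$. Hence $(I-\Pi)A\Pi$ vanishes on $\ker C$, and $|v|\le M|y|$. Lemma 4.2 (b) gives $\kappa\le\gamma_{\mu(Z)}$.

In all cases $\kappa\le\theta_\infty$, contrary to the choice of $\kappa$. $\square$

For the chain of $n$ integrators in Ref. [18], one has $\mu(A)=n$. When $1<b<a$, Theorem 4.1 raises the order $b$ obtained there to the optimal value

$$b+\frac{(b-1)(a-b)}{b+(n-1)a}.$$

Two further consequences hold under the Additional Assumptions. If $A$ is Hurwitz and $q\in\mathcal C^+$, then $W\in\mathcal C^+$ with no smoothness assumption on $r$. If $q,r\in\mathcal C^{++}$, the theorem applied to the primal and the dual problems gives $W\in\mathcal C^{++}$. This last statement complements Proposition 4.3 of Ref. [13]: it requires regularity of the costs on their whole domains, but nothing of $W$ itself.
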